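\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\begin{frontmatter}
\title{Four triangle inequalities show that support points can leave a convex support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Support points summarize a distribution by the equally weighted point set closest to it in energy distance.
Li (2026) showed that they can fall outside the convex hull of the support, and that this persists in large samples.
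We give a simpler proof with the same hypotheses and constants.
The central step, originally obtained by integrating over all one-dimensional projections, becomes a sum of four triangle inequalities.
The large-sample theorem needs only the ordinary strong law of large numbers.
In a separate supplement to the proof, we determine the unconstrained optimum in Li's planar example.
This gives three explicit positive-definite matrices whose unique optimal pair contains an indefinite matrix.
\end{abstract}
\end{frontmatter}

\section{Introduction and setup}
The support points of \citet{MakJoseph2018} replace a distribution by a few points of equal weight, placed so as to minimize the energy distance \citep{SzekelyRizzo2013}.
When the data obey a convex constraint, one would like these points to obey it without being forced to.
Other distance-based summaries lack this property: extreme geometric quantiles leave the convex hull of a bounded support \citep{GirardStupfler2017}.

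\citet{Li2026} proved that support points lack it too.
The basic counterexample has three planar observations and two representatives.
It leads to a density on a triangle and to positive-definite matrix data whose optimal representatives are infeasible, and a general theorem carries such failures from a population to its samples.
The main work is a lower bound for all pairs in a triangle.
Li obtains it by projecting onto a line, ordering the projected vertices, proving a scalar inequality, and integrating over directions with an integral formula for the Euclidean norm.

We obtain the bound from the two diagonals of a quadrilateral.
The quadrilateral comes from an observation of Esther Klein, recorded by \citet{ErdosSzekeres1935}.
The inequality it yields is a case of the classical pentagonal inequality \citep{Kelly1970,DezaLaurent1997}.
We claim neither fact as new, and combining them may well be folklore; we prove what we use.
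The resulting counterexample involves no projection, integration or differentiation.

Section~\ref{sec:examples} and Theorem~\ref{thm:empirical} recover the three counterexamples and the exclusion theorem of \citet[Examples 2.2, 2.4, 2.5 and Theorem 3.1]{Li2026}.
The triangle and the exterior pair are Li's, as are the perturbation and separation ideas behind the extensions.
We shorten those steps and remove the appeal to Wasserstein convergence of empirical measures.
Proposition~\ref{prop:exact} then computes the unconstrained minimum, which Li left undetermined; nothing before it depends on it.

All laws below are Borel probability measures on Euclidean $\R^d$ with finite first moment.
For $Y\sim P$, put $f_P(x)=\E\norm{x-Y}$.
Up to an additive constant, the energy distance from $P$ to the uniform law on $\bm x=(x_1,\ldots,x_m)$ is
\begin{equation}
J_P(\bm x)=\frac2m\sum_{i=1}^m f_P(x_i)-\frac1{m^2}\sum_{i\ne j}\norm{x_i-x_j}.
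\label{eq:objective}
\end{equation}
The function $f_P$ is $1$-Lipschitz and tends to infinity with $\norm x$.
Since $\norm{x_i-x_j}\le f_P(x_i)+f_P(x_j)$, we have $J_P(\bm x)\ge2m^{-2}\sum_if_P(x_i)$, so global minimizers exist.
For a nonempty compact set $C$, define
\[
V_m(P)=\min_{(\R^d)^m}J_P,\qquad V_m(P;C)=\min_{C^m}J_P,\qquad
\Gamma_m(P,C)=V_m(P;C)-V_m(P).
\]
Thus $\Gamma_m(P,C)>0$ means exactly that no global minimizer lies in $C^m$.

\section{Crossing diagonals and counterexamples}
\label{sec:examples}
There are six segments from two representatives to the vertices of a triangle.
We group them into the three pairs drawn in Figure~\ref{fig:cross}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\coordinate (q) at (0,0); \coordinate (p) at (4,0); \coordinate (s) at (2,3.2);
\coordinate (x) at (1.5,1.3); \coordinate (z) at (2.6,1.35);
\draw[gray] (q)--(p)--(s)--cycle (x)--(z);
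\draw[very thick] (x)--(p) (z)--(q);
\draw[very thick,dashed] (q)--(x)--(s);
\draw[very thick,dotted] (p)--(z)--(s);
\node[left] at (q) {$q$}; \node[right] at (p) {$p$}; \node[above] at (s) {$s$};
\node[above left] at (x) {$x$}; \node[right] at (z) {$z$};
\end{tikzpicture}
\caption{The solid pair is at least as long as $[x,z]$ and $[p,q]$ together. The dashed pair is at least as long as $[q,s]$, and the dotted pair as $[p,s]$.}
\label{fig:cross}
\end{figure}

\begin{proposition}[Two points in a triangle]
\label{prop:cross}
If $x,z$ lie in a nondegenerate triangle with vertices $v_1,v_2,v_3$ and perimeter $L$, then
\begin{equation}
\sum_{k=1}^3\bigl(\norm{x-v_k}+\norm{z-v_k}\bigr)\ge L+\norm{x-z}.
\label{eq:five}
\end{equation}
\end{proposition}
\begin{proof}
By continuity, assume that no three of the five points are collinear.
Two vertices $p,q$ lie on the same side of the line $xz$; call the third $s$.
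As $x,z$ also lie on the same side of the line $pq$, the segments $[x,z]$ and $[p,q]$ are opposite sides of a convex quadrilateral.
Name $p,q$ so that its diagonals are $[x,p]$ and $[z,q]$.
The triangle inequality, used twice at their crossing point and once at each of $x$ and $z$, gives
\begin{align*}
\norm{x-p}+\norm{z-q}&\ge\norm{p-q}+\norm{x-z},\\
\norm{x-q}+\norm{x-s}&\ge\norm{q-s},\\
\norm{z-p}+\norm{z-s}&\ge\norm{p-s}.
\end{align*}
The sum is \eqref{eq:five}.
\end{proof}

The planar counterexample now follows by substitution.

\begin{example}[Three observations]
\label{ex:three}
Let $P_H$ be uniform on $v_1=(-1,0)$, $v_2=(1,0)$, $v_3=(0,H)$, where $H>\sqrt{15}$.
Their hull $C_H$ has base $2$ and legs $r=\sqrt{H^2+1}>4$.
With $z^\circ=(0,-1/\sqrt{15})$, we show that
\begin{equation}
V_2(P_H;C_H)=\frac23+\frac r2,\qquad
V_2(P_H;C_H)-J_{P_H}(v_3,z^\circ)=\gamma_H:=\frac{H+4-r-\sqrt{15}}6>0.
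\label{eq:gap}
\end{equation}
In particular, $\Gamma_2(P_H,C_H)\ge\gamma_H$, and no optimal pair is contained in $C_H$.

For $x,z\in C_H$ we have $\norm{x-z}\le r$, so \eqref{eq:five} gives
\[
6J_{P_H}(x,z)=2\sum_{k=1}^3\bigl(\norm{x-v_k}+\norm{z-v_k}\bigr)-3\norm{x-z}
\ge4+4r-\norm{x-z}\ge3r+4.
\]
With one point at the apex, the objective reads
\begin{equation}
6J_{P_H}(v_3,z)=4r+2\norm{z-v_1}+2\norm{z-v_2}-\norm{z-v_3}.
\label{eq:apex}
\end{equation}
At $z=v_1$ this equals $3r+4$.
At $z=z^\circ$ the three distances are $4/\sqrt{15}$, $4/\sqrt{15}$ and $H+1/\sqrt{15}$, so it equals $4r+\sqrt{15}-H$.
The difference is $6\gamma_H=(4+\sqrt{15})^{-1}-(r+H)^{-1}>0$, which proves \eqref{eq:gap}.
\end{example}

The law enters \eqref{eq:objective} only through $f_P$.
A configuration that beats all feasible ones therefore keeps doing so when $f_P$ changes little.
Write $W_1(P,Q)$ for the infimum of $\E\norm{Y-Z}$ over couplings $Y\sim P$, $Z\sim Q$.

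\begin{lemma}[Keeping the competitor]
\label{lem:transfer}
Let $C$ be nonempty and compact, let $\bm z\in(\R^d)^m$, and let $e$ be the maximum of $\abs{f_P-f_Q}$ on $C\cup\{z_1,\ldots,z_m\}$.
Then $e\le W_1(P,Q)$ and
\[
\Gamma_m(Q,C)\ge V_m(P;C)-J_P(\bm z)-4e.
\]
\end{lemma}
\begin{proof}
Every coupling gives $\abs{f_P(x)-f_Q(x)}\le\E\norm{Y-Z}$.
By \eqref{eq:objective}, $V_m(Q;C)\ge V_m(P;C)-2e$ and $V_m(Q)\le J_Q(\bm z)\le J_P(\bm z)+2e$.
\end{proof}

\begin{example}[A density on the whole triangle]
\label{ex:density}
By \eqref{eq:gap} and Lemma~\ref{lem:transfer}, every law $Q$ on $C_H$ satisfies
\begin{equation}
\Gamma_2(Q,C_H)\ge\gamma_H-4W_1(P_H,Q).
\label{eq:robust}
\end{equation}
This is the bound that \citet{Li2026} applies to a mixture of uniform laws.
For a density that comes with its own coupling, let $Q$ be the law of $Y+\tau^n(U-Y)$, where $Y\sim P_H$, $U$ is uniform on $C_H$, $\tau$ is uniform on $(0,1)$, and the three are independent.
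Given $Y$ and $\tau$, this point is uniform on a smaller copy of $C_H$, which fills $C_H$ as $\tau\to1$.
Hence $Q$ has a density and support exactly $C_H$.
Also $W_1(P_H,Q)\le r\,\E\tau^n=r/(n+1)$.
For $n\ge4r/\gamma_H$, every optimal pair for $Q$ therefore has a point outside the convex set $\supp Q$.
\end{example}

A change of coordinates turns the same example into a failure of positive definiteness.

\begin{example}[Matrix observations]
\label{ex:matrix}
Place $C_H$ in $\R^3$.
This does not affect \eqref{eq:gap}, so an optimal pair in $\R^3$ contains a point $z\notin C_H$.
Choose Cartesian coordinates $\xi_1,\xi_2,\xi_3$ such that $\xi_1>0$ on $C_H$ and $\xi_1<0$ at $z$.
For each $t$, the map
\[
(\xi_1,\xi_2,\xi_3)\longmapsto
\begin{pmatrix}\xi_1&\xi_2/\sqrt2\\ \xi_2/\sqrt2&\xi_3+t\end{pmatrix}
\]
is an isometry onto the symmetric $2\times2$ matrices with the Frobenius norm, so it preserves optimality.
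For large $t$, the determinant has the sign of $\xi_1$ at each of $v_1,v_2,v_3,z$.
The three observations then become positive definite, while the optimal representative $z$ becomes indefinite.
\end{example}

\section{Empirical consequences and exact cost}
We turn to samples, with $m$ and $d$ arbitrary but fixed.
Let $P$ have compact support and put $C=\conv(\supp P)$.
For independent draws $Y_1,Y_2,\ldots$ from $P$, let $P_N$ and $C_N$ be the empirical law and the convex hull of the first $N$.
Discarding a null event, we have $C_N\subseteq C$ for all $N$.

\begin{theorem}[Empirical exclusion; \citealp{Li2026}]
\label{thm:empirical}
Assume $\Gamma=\Gamma_m(P,C)>0$.
Given $a_N\ge0$, call $\bm x\in(\R^d)^m$ nearly optimal if $J_{P_N}(\bm x)\le V_m(P_N)+a_N$.
If
\[
4W_1(P_N,P)+a_N<\Gamma,
\]
then every nearly optimal configuration has a point outside $C$, hence outside $C_N$.
If $a_N\to0$ almost surely, then with probability one this conclusion holds for all large $N$.
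\end{theorem}
\begin{proof}
Fix a global minimizer $\bm z$ of $J_P$, and let $e_N$ be the maximum of $\abs{f_{P_N}-f_P}$ on $K=C\cup\{z_1,\ldots,z_m\}$.
If $C^m$ contains a nearly optimal configuration, Lemma~\ref{lem:transfer} gives
\[
a_N\ge\Gamma_m(P_N,C)\ge\Gamma-4e_N.
\]
The first claim follows from $e_N\le W_1(P_N,P)$, and the second from $e_N\to0$ almost surely.
To see this limit, apply the strong law to $f_{P_N}(x)=N^{-1}\sum_k\norm{x-Y_k}$ at each point of a finite $(1/j)$-net of $K$.
Both functions are $1$-Lipschitz, so almost surely $\limsup_Ne_N\le2/j$ for every integer $j\ge1$.
\end{proof}

Examples~\ref{ex:three} and~\ref{ex:density} satisfy the hypothesis, and the proof of Li's results is complete.
As a supplement, we show that the exterior pair in Example~\ref{ex:three} is the true optimum.
We use Ptolemy's inequality
\[
\norm{x-z}\,\norm{p-q}\le\norm{x-p}\,\norm{z-q}+\norm{x-q}\,\norm{z-p},
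\]
valid for any four points of a Euclidean space; see, for example, \citet[inequality (1)]{SimonVolkmann1995}.

\begin{proposition}[Exact cost for three observations]
\label{prop:exact}
Let $H>\sqrt{15}$ and regard $P_H$ as a law on $\R^d$, $d\ge2$.
Up to order, $(v_3,z^\circ)$ is the only optimal pair.
Hence $\Gamma_2(P_H,C_H)=\gamma_H$.
\end{proposition}
\begin{proof}
For an optimal pair $(x,z)$, put
\[
a=\norm{x-v_3},\quad b=\norm{z-v_3},\quad
A=\tfrac12\bigl(\norm{x-v_1}+\norm{x-v_2}\bigr),\quad
B=\tfrac12\bigl(\norm{z-v_1}+\norm{z-v_2}\bigr),
\]
and order the pair so that $B\le A$.
Write
\[
F=6J_{P_H}(x,z)=4A+4B+2a+2b-3\norm{x-z},\qquad F_0=6J_{P_H}(v_3,z)=4r+4B-b.
\]
Optimality and \eqref{eq:gap} give $F\le F_0$ and $F<3r+4<4r$.
Since $\norm{x-z}$ is at most $A+B$ and at most $a+b$, we also have $F\ge3(A+B)$.
Thus $A+B<4r/3$ and $2-3B/r>0$.
Averaging Ptolemy's inequality for $(p,q)=(v_3,v_1)$ and $(v_3,v_2)$ gives $r\norm{x-z}\le aB+Ab$, whence
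\begin{equation}
0\ge F-F_0\ge(A-r)(4-3b/r)+a(2-3B/r).
\label{eq:ptolemy}
\end{equation}

Suppose first that $A<r$.
As $a\ge r-A$, the right side of \eqref{eq:ptolemy} is at least $(r-A)\lambda$, where $\lambda=3(b-B)/r-2$.
So $\lambda\le0$, and
\[
F\ge F_0+(r-B)\lambda=2r+3B+3B^2/r+b(2-3B/r).
\]
If $y$ is the second coordinate of $z$, then $b\ge H-y$ and $2B\ge2\sqrt{1+y^2}\ge\sqrt3+y$.
Because $r-H<4-\sqrt{15}<\sqrt3-3/2$, it follows that $b\ge r+3/2-2B$.
Substituting and completing the square in $B$, we get
\[
F\ge4r+3-\Bigl(4+\frac9{2r}\Bigr)B+\frac{9B^2}r\ge\frac{32r}9+2-\frac9{16r}>3r+4
\]
for $r>4$, a contradiction.

Therefore $A\ge r$, so $B<r/3$ and $b\le B+r<4r/3$.
Both terms on the right of \eqref{eq:ptolemy} are then nonnegative, which forces $a=0$, that is, $x=v_3$.
Finally, $w=(0,\sqrt{15})$ is at distance $4$ from $v_1$ and $v_2$, so Ptolemy's inequality gives $\norm{z-w}\le4B$.
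Hence
\[
b\le\norm{z-w}+\norm{w-v_3}\le4B+H-\sqrt{15},
\]
and $F=F_0\ge4r+\sqrt{15}-H=6J_{P_H}(v_3,z^\circ)$.
By optimality, equality holds throughout.
Thus $w\in[z,v_3]$, so $z=(0,y)$ with $\sqrt{15}-y=4\sqrt{1+y^2}$.
Squaring gives $(\sqrt{15}\,y+1)^2=0$, and $z=z^\circ$.
\end{proof}

Proposition~\ref{prop:exact} makes Example~\ref{ex:matrix} explicit.
Take $H=4$ and $d=3$, and extend $(s,t)\mapsto\diag(4s+8,4t+1)$ to a similarity from $\R^3$ onto the symmetric matrices.
This multiplies the objective by $4$ and preserves its minimizers.
The positive-definite observations
\[
\diag(4,1),\qquad\diag(12,1),\qquad\diag(8,17)
\]
therefore have the unique optimal pair $\diag(8,17)$, $\diag(8,\,1-4/\sqrt{15})$, whose second member is indefinite.
For these data, no choice among global minimizers restores feasibility, so the constraint has to be imposed in the optimization.

\end{document}
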